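# Short Proofs of the Central Limit Theorems for Gaussian Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian differential privacy owes its central position to a theorem of Dong, Roth, and Su: a composition of many very private mechanisms has a nearly Gaussian trade-off function. The theorem has a Berry–Esseen form, with the constant $0.56$, and an asymptotic form. The original proof of both rests on the classical Berry–Esseen inequality with a constant obtained by computer-assisted estimates.

We prove both forms at full strength without using any limit theorem for sums of random variables. The asymptotic form follows from one identity for the Cauchy distribution and a Taylor expansion. For the Berry–Esseen form, we add a little noise to the likelihood ratio test and bound the cost directly, which removes the need for a smoothing inequality. All constants can be checked by hand.

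## 1 Introduction

A private data analysis rarely consists of a single query. Training a model may access the same records thousands of times, so a useful privacy definition must describe how small leaks add up. The hypothesis testing view of differential privacy [WZ10, KOV17] is well suited to this task. Dong, Roth, and Su built a general framework on it, starting from the following notion.

**Definition 1.1** ([DRS19]). The *trade-off function* of two distributions $P$ and $Q$ is
$$T(P,Q)(\alpha)=\inf\{1-\mathbb E_Q\phi:\ 0\le\phi\le1,\ \mathbb E_P\phi\le\alpha\},\qquad 0\le\alpha\le1 .$$
A trade-off function $f$ is *symmetric* if it equals $f^{-1}(\alpha)=\inf\{t:f(t)\le\alpha\}$. The *tensor product* is $T(P,Q)\otimes T(P',Q')=T(P\times P',Q\times Q')$, and the Gaussian trade-off function is $G_\mu=T(\mathcal N(0,1),\mathcal N(\mu,1))$.

A mechanism is $f$-differentially private if its outputs on any two neighboring datasets have trade-off function at least $f$. Composing mechanisms corresponds to taking tensor products. The main result of [DRS19], their Theorems 3.4 and 3.5, says that $f_1\otimes\cdots\otimes f_n$ is close to some $G_\mu$ when every factor leaks little. A related limit theorem for the privacy loss random variable appears in [SMM19].

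The original proof writes the optimal tests in randomized Neyman–Pearson form and establishes three identities between moment functionals. It then applies the Berry–Esseen inequality under each hypothesis. Further moment estimates and a Pólya-type lemma give the asymptotic statement.

Most of the difficulty lies in the imported inequality. The constant $0.56$ is Shevtsova's [She10], and bounds of this quality come from refined smoothing inequalities combined with machine computation (see also [Tyu09]). Accessible proofs of the classical inequality, such as [Fel71, Ver26], give larger or unspecified constants, so they do not yield the theorem as stated. The asymptotic statement can also be approached through Le Cam's limit theory of experiments [LeC86], which Pandey, Maleki, and Kulkarni [PMK25] use to describe infinitely divisible limits of compositions. That route also imports the limit theory of independent sums.

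### 1.1 Our Contributions

We compare trade-off functions through their Bayes risks. This removes randomization at ties and makes uniform convergence automatic. The two theorems then have independent proofs.

**The Limit Theorem from One Identity.** The Bayes risk is an average of the Hellinger transform against a Cauchy distribution. The transform is bounded and multiplicative, so the asymptotic theorem reduces to the limit of a product of complex numbers. Weak convergence, the continuity theorem, and contiguity are not needed. See Section 3.2.

**Noisy Tests in Place of a Smoothing Inequality.** The Fourier proof of the Berry–Esseen inequality adds noise and must then remove it. For Bayes risks, removal is easy. A noisy test is still a test, which gives one inequality for free. For the other, noise mostly changes decisions near the threshold, where both decisions are almost equally good. Rough estimates then reach the constant $0.56$. See Section 3.3.

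No result of [DRS19] is used. Beyond elementary probability, we need only Fourier inversion and the characteristic functions of the normal, Cauchy, and Fejér distributions.

## 2 The Bayes Risk and Its Basic Properties

Section 2.1 introduces the distance that we will bound. Section 2.2 translates the hypotheses into statements about the log-likelihood ratio, and Section 2.3 gives the Cauchy identity. The facts in this section are known in various forms, and we prove them all. We use the following conventions.

- **Pairs.** We write $p,q$ for densities of $P,Q$ with respect to a common measure, which is omitted from integrals, and $L=\log(q/p)$.
- **Trade-off functions.** Mixing tests shows that a trade-off function $f$ is convex. It is also non-increasing, with $0\le f(\alpha)\le1-\alpha$. We extend it by $1$ on $(-\infty,0)$ and by $0$ on $(1,\infty)$.

### 2.1 A Dual Distance

For $f=T(P,Q)$ and weights $a,b\ge0$, the *Bayes risk* is
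$$R_f(a,b)=\inf_{0\le\alpha\le1}\{a\alpha+bf(\alpha)\}=\inf_{\phi}\int\big(ap\,\phi+bq\,(1-\phi)\big)=\int\min\{ap,bq\}.\tag{1}$$
The infimum is attained by the test $\phi^*=\mathbf 1\{bq>ap\}$. Set
$$\Delta(f,g)=\sup\{|R_f(a,b)-R_g(a,b)|:\ a,b>0,\ a+b=1\}.$$
This distance comes from the theory of binary experiments [Tor91]. Kaissis et al. [KKB+24] studied it in the privacy setting and stated the next lemma. A proof is in Appendix A.

**Lemma 2.1.** *If $\gamma>0$ and $\Delta(f,g)\le\gamma$, then $g(\alpha+\gamma)-\gamma\le f(\alpha)\le g(\alpha-\gamma)+\gamma$ for all $\alpha\in[0,1]$.*

### 2.2 Symmetric Pairs

Let $U$ be uniform on $[0,1]$ and put $\ell_f=\log|f'(U)|$. The four functionals of [DRS19] are
$$\mathrm{kl}(f)=-\mathbb E\,\ell_f,\qquad \kappa_2(f)=\mathbb E\,\ell_f^2,\qquad \kappa_3(f)=\mathbb E|\ell_f|^3,\qquad \bar\kappa_3(f)=\mathbb E|\ell_f+\mathrm{kl}(f)|^3 .$$

Call $(P,Q)$ a *symmetric pair* if $P$ and $Q$ are mutually absolutely continuous and the law of $L$ under $Q$ is the law of $-L$ under $P$. Products of symmetric pairs are symmetric. So is the pair defining $G_\mu$, for which $L\sim\mathcal N(\mp\mu^2/2,\mu^2)$ under the two hypotheses.

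**Lemma 2.2.** *Let $f=T(P,Q)$ be symmetric with $\kappa_3(f)<\infty$. Then $(P,Q)$ is a symmetric pair, and $L$ under $P$ has the law of $\ell_f$.*

The proof is in Appendix A. The lemma shows that the four functionals are moments of $L$, and that $\mathrm{kl}(f)\ge0$ by Jensen's inequality. It applies to every pair representing $f$, so tensor products may be formed from any choice of representing pairs.

### 2.3 The Hellinger Transform

For mutually absolutely continuous $P,Q$ and $0\le\operatorname{Re}z\le1$, define
$$H(z)=\int p^{1-z}q^z=\mathbb E_P\,e^{zL}.$$
Then $|H|\le1$, $H(1)=1$, and $H$ is multiplicative under products. A symmetric pair satisfies $H(1-z)=\mathbb E_Qe^{-zL}=H(z)$. The pair defining $G_\mu$ has $H(z)=e^{\mu^2(z^2-z)/2}$.

**Lemma 2.3.** *Let $f,g$ be the trade-off functions of two pairs with transforms $H_f,H_g$. Let $Z=(1+\mathrm iC)/2$, where $C$ is a standard Cauchy variable. Then*
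$$\Delta(f,g)\le\tfrac12\,\mathbb E\,|H_f(Z)-H_g(Z)|.$$

*Proof.* Since $\mathbb Ee^{\mathrm itC}=e^{-|t|}$, for $x,y>0$ we have
$$\mathbb E\big[x^{1-Z}y^Z\big]=\sqrt{xy}\;e^{-|\log(y/x)|/2}=\min\{x,y\}.$$
By (1) and Fubini's theorem, $R_f(a,b)=\mathbb E[a^{1-Z}b^ZH_f(Z)]$, and likewise for $g$. Finally, $|a^{1-Z}b^Z|=\sqrt{ab}\le\frac12$ when $a+b=1$. ∎

That Hellinger transforms govern the convergence of experiments is classical [LeC86]. The formula for $R_f$ is a version of Lewis's option pricing formula [Lew01], and related inversion formulas underlie the privacy accountants of [ZDW22, AAC+22]. What matters here is that the integral is against a probability measure, so bounded convergence applies.

## 3 Central Limit Theorems for Composition

We state the two theorems in Section 3.1 and prove them in Sections 3.2 and 3.3.

### 3.1 The Two Theorems

**Theorem 3.1** ([DRS19, Theorem 3.4]). *Let $f_1,\dots,f_n$ be symmetric trade-off functions with $\kappa_3(f_j)<\infty$. Write*
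$$k=\sum_j\mathrm{kl}(f_j),\qquad \sigma^2=\sum_j\big(\kappa_2(f_j)-\mathrm{kl}(f_j)^2\big),\qquad \rho=\sum_j\bar\kappa_3(f_j).$$
*Suppose $\sigma>0$, and set $\mu=2k/\sigma$ and $\gamma=0.56\,\rho/\sigma^3$. Then, for all $\alpha\in[0,1]$,*
$$G_\mu(\alpha+\gamma)-\gamma\ \le\ f_1\otimes\cdots\otimes f_n(\alpha)\ \le\ G_\mu(\alpha-\gamma)+\gamma .$$

The condition $\sigma>0$ only ensures that $\mu$ and $\gamma$ are defined.

**Theorem 3.2** ([DRS19, Theorem 3.5]). *Let $f_{nj}$, $1\le j\le n$, be symmetric trade-off functions. Suppose that, for constants $K\ge0$ and $s>0$,*
$$\sum_j\mathrm{kl}(f_{nj})\to K,\qquad \sum_j\kappa_2(f_{nj})\to s^2,\qquad \sum_j\kappa_3(f_{nj})\to0 .$$
*Then $f_{n1}\otimes\cdots\otimes f_{nn}\to G_{2K/s}$ uniformly on $[0,1]$. Moreover, $s^2=2K$.*

The original statement also assumes $\max_j\mathrm{kl}(f_{nj})\to0$, which follows from the third condition. The relation $s^2=2K$ was left open in [DRS19] and was derived from contiguity in [PMK25]. Here it comes from evaluating the Hellinger transform at $z=1$.

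### 3.2 Proof of the Asymptotic Theorem

*Proof of Theorem 3.2.* Take $n$ large enough that every $\kappa_3(f_{nj})$ is finite, and let $H_{nj}$ be the transform of a pair representing $f_{nj}$. Fix $z$ with $0\le\operatorname{Re}z\le1$. Taylor's formula gives
$$\big|e^{zL}-1-zL-\tfrac12z^2L^2\big|\le\tfrac16|z|^3|L|^3(1+e^L).$$
By Lemma 2.2, $\mathbb E_P[|L|^3e^L]=\mathbb E_Q|L|^3=\mathbb E_P|L|^3$. Hence $u_{nj}=H_{nj}(z)-1$ satisfies
$$\big|u_{nj}+z\,\mathrm{kl}(f_{nj})-\tfrac12z^2\kappa_2(f_{nj})\big|\le\tfrac13|z|^3\kappa_3(f_{nj}).$$
It follows that $\sum_ju_{nj}\to-Kz+s^2z^2/2$ and that $\sum_j|u_{nj}|$ is bounded. Also $\max_j|u_{nj}|\to0$, because $0\le\mathrm{kl}\le\kappa_2^{1/2}\le\kappa_3^{1/3}$. Since $\log(1+u)=u+O(|u|^2)$,
$$\prod_jH_{nj}(z)\longrightarrow e^{-Kz+s^2z^2/2}.$$
At $z=1$ the left side equals $1$, so $s^2=2K$. The limit is therefore the transform of $G_s=G_{2K/s}$.

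Lemma 2.3 and bounded convergence now give $\Delta(f_{n1}\otimes\cdots\otimes f_{nn},G_s)\to0$. The extended function $G_s$ is uniformly continuous on $\mathbb R$, so Lemma 2.1 yields uniform convergence. ∎

### 3.3 Proof of the Berry–Esseen Theorem

The plan is to add the same noise to the optimal tests for the product pair and for the Gaussian pair. We show that the two noisy risks are close, and that each is close to the corresponding Bayes risk.

As in the classical argument of Berry and Esseen [Fel71, §XVI.3], let $V$ be an independent variable with the Fejér density $(1-\cos v)/(\pi v^2)$. Its characteristic function is $(1-|u|)_+$. Write $\Phi$ for the standard normal distribution function. We use two calculus bounds, verified in Appendix B:
$$x\,\mathbb P(V>x)\le0.44,\qquad x\,\Phi(-x)\le0.171\qquad(x>0).\tag{2}$$

Consider a symmetric pair with trade-off function $f$, and write $k=-\mathbb E_PL$ and $\sigma^2=\operatorname{Var}_PL\in(0,\infty)$. For weights $a,b>0$ with $a+b=1$ and a noise level $\eta>0$, define the *noisy risk*
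$$R_f^\eta=\inf_{x\in\mathbb R}\Big\{a\,P\big(L/\sigma+\eta V>x\big)+b\,Q\big(L/\sigma+\eta V\le x\big)\Big\}.$$
We suppress $a,b$ from the notation. This is an infimum over a family of randomized tests, so $R_f\le R_f^\eta$. The following reverse bound replaces the smoothing inequality.

**Lemma 3.3.** *If $\sigma^2\le4k$, then $R_f^\eta\le R_f+0.44\sqrt3\,\eta$.*

*Proof.* Let $t=\log(a/b)$ and use the threshold $x=t/\sigma$. Given the observation, the noisy test disagrees with $\phi^*=\mathbf 1\{L>t\}$ with probability $\mathbb P\big(V>|L-t|/(\sigma\eta)\big)$. By (1), a disagreement costs $|bq-ap|$. So by (2),
$$R_f^\eta-R_f\le0.44\,\sigma\eta\int\frac{bq-ap}{\log(bq)-\log(ap)}=0.44\,\sigma\eta\int_0^1a^{1-z}b^zH(z)\,dz,$$
where quotients are extended by continuity. Since $H(z)=H(1-z)$ and $a^{1-z}b^z+a^zb^{1-z}\le a+b=1$, the last integral is at most
$$\Lambda:=\frac12\int_0^1H(z)\,dz=\int\frac{q-p}{2L}=\int\frac{p+q}2\,w(L)=\mathbb E_P\,w(L).$$
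Here $w(x)=\tanh(x/2)/x$ is even and takes values in $(0,\frac12]$.

It remains to show that $\sigma\Lambda\le\sqrt3$. We have $\operatorname{Var}_Pw(L)\le\Lambda/2-\Lambda^2$ and $\operatorname{Cov}_P(L,w(L))=\mathbb E_P\tanh(L/2)+k\Lambda$. The Cauchy–Schwarz inequality and $\sqrt y\le(1+y)/2$ give
$$k\Lambda-1\le\sqrt{4k(\Lambda/2-\Lambda^2)}\le\tfrac12+k\Lambda-2k\Lambda^2 .$$
Thus $\sigma^2\Lambda^2\le4k\Lambda^2\le3$. ∎

We need two more estimates, both proved in Appendix B. The first compares the noisy risks. The second will handle the case in which Lemma 3.3 does not apply.

**Lemma 3.4.** *Let $W=\sum_jX_j$, where the $X_j$ are independent and centered, with $\sum_j\mathbb EX_j^2=1$ and $\sum_j\mathbb E|X_j|^3=2.1\,\eta$. Let $N$ be standard normal. Then, for all $x$,*
$$\big|\mathbb P(W+\eta V\le x)-\mathbb P(N+\eta V\le x)\big|\le\eta/\sqrt{2\pi}.$$

**Lemma 3.5.** *In the setting of Theorem 3.1, $\sigma^4\le k\big(2\sigma^2+\frac{13}8\rho\big)$. In particular, $k>0$.*

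*Proof of Theorem 3.1.* Put $f=f_1\otimes\cdots\otimes f_n$, $G=G_\mu$, $\lambda=\rho/\sigma^3$, and $\eta=\lambda/2.1$. By Lemma 2.1, it suffices to show that $|R_f-R_G|\le\gamma$ for all $a,b>0$ with $a+b=1$.

By Lemma 2.2, the product pair is symmetric. Its statistic $L/\sigma$ has the law of $-\mu/2+W$ under $P$ and of $\mu/2-W$ under $Q$, with $W$ as in Lemma 3.4. For the Gaussian pair, the corresponding statistic has the same form with $N$ in place of $W$. Applying Lemma 3.4 to $W$ and $-W$ gives
$$|R_f^\eta-R_G^\eta|\le\eta/\sqrt{2\pi}.$$
The Gaussian pair satisfies the hypothesis of Lemma 3.3, since $\mu^2\le4(\mu^2/2)$. Therefore
$$R_f\le R_f^\eta\le R_G^\eta+\frac{\eta}{\sqrt{2\pi}}\le R_G+\Big(0.44\sqrt3+\frac1{\sqrt{2\pi}}\Big)\frac{\lambda}{2.1}\le R_G+0.553\,\lambda .$$

If $\sigma^2\le4k$, the same chain holds with $f$ and $G$ exchanged, and we are done. Otherwise, Lemma 3.5 gives $\sigma^4/2\le\frac{13}8k\rho$, that is, $\sigma/k\le\frac{13}4\lambda$. The midpoint test for the Gaussian pair has both errors equal to $\Phi(-\mu/2)=\Phi(-k/\sigma)$. So by (2),
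$$R_G-R_f\le R_G\le\Phi(-k/\sigma)\le0.171\cdot\tfrac{13}4\,\lambda\le0.556\,\lambda .\qquad∎$$

**Remark.** Lemmas 3.3–3.5 and (2) serve only to replace the classical inequality $\sup_x|\mathbb P(W\le x)-\Phi(x)|\le0.56\lambda$ of [She10]. A reader willing to cite that inequality can skip them and take $\eta=0$. The noisy risks are then the Bayes risks, and $|R_f-R_G|\le\gamma$ is immediate. This shortcut is the argument of [DRS19] in dual form.

## 4 Discussion

Both proofs use the fact that a Bayes risk is more regular than either of the error probabilities from which it is built. An error probability jumps when the threshold crosses an atom of $L$. At the optimal threshold, the two weighted jumps cancel. This cancellation accounts for the integrable kernel in Lemma 2.3 and for the factor $|bq-ap|$ in Lemma 3.3. To our knowledge, Lemmas 3.3 and 3.5, and their use in place of a smoothing inequality, are new.

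Two questions remain. First, our estimates were tuned only far enough to reach $0.56$. Since the proof no longer passes through the classical Berry–Esseen constant, the best constant in Theorem 3.1 may be much smaller. Second, Lemma 3.3 uses symmetry to reduce to equal weights. A version for asymmetric pairs would apply directly to subsampled mechanisms.

## A Technical Details in Section 2

*Proof of Lemma 2.1.* The lower bound is trivial if $\alpha+\gamma\ge1$. Otherwise $g$ has a supporting line at $\alpha+\gamma$, of some slope $-a\le0$. Bayes risks are homogeneous in the weights and vanish when a weight is zero, so
$$a\alpha+f(\alpha)\ge R_f(a,1)\ge R_g(a,1)-(a+1)\gamma=a\alpha+g(\alpha+\gamma)-\gamma .$$
The upper bound is trivial if $\alpha<\gamma$. Otherwise it is the lower bound at $\alpha-\gamma$ with $f$ and $g$ exchanged. ∎

*Proof of Lemma 2.2.* For $0<\alpha\le1$ we have $a\alpha+f(\alpha)=\int_0^\alpha a\,dx+\int_\alpha^1|f'(x)|\,dx$. Since $|f'|$ is non-increasing and $f(0)\ge f(0+)$, minimizing over $\alpha$ gives $R_f(a,1)=\mathbb E\min\{a,|f'(U)|\}$. The symmetry $f=f^{-1}$ gives
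$$R_f(a,1)=\inf\{a\alpha+t:\ \alpha,t\in[0,1],\ f(t)\le\alpha\}=R_f(1,a).$$
By (1), therefore, for every $a\ge0$,
$$\mathbb E\min\{a,|f'(U)|\}=\mathbb E_P\min\{a,q/p\}=\mathbb E_Q\min\{a,p/q\}.$$
The right derivative of $a\mapsto\mathbb E\min\{a,Y\}$ is $\mathbb P(Y>a)$. So $|f'(U)|$, $q/p$ under $P$, and $p/q$ under $Q$ all have the same law. This law has no mass at $0$ because $\kappa_3(f)<\infty$, so $P$ and $Q$ are mutually absolutely continuous. Taking logarithms finishes the proof. ∎

## B Omitted Proofs in Section 3

The next proof controls a characteristic function through its differential equation, as in [Tik80, Tyu09]. Inequality (3) follows from the zero-bias bound of Goldstein [Gol10] and Tyurin [Tyu09]. We derive it directly.

*Proof of Lemma 3.4.* Fix a summand $X$ and an independent copy $X'$. Write $v=\mathbb EX^2$, $r^3=\mathbb E|X|^3$, and $\psi(u)=\mathbb Ee^{\mathrm iuX}$, so that $v\le r^2$. For $u\ge0$ and $h(x)=e^{\mathrm iux}$, integration by parts gives
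$$\int_{X'}^X(X+X'-y)\,h''(y)\,dy=h(X)-h(X')+X'h'(X)-Xh'(X').$$
The left side has modulus at most $\frac{u^2}2\big|X|X|-X'|X'|\big|$. Multiply the identity by $(X-X')/2$ and take expectations to obtain
$$|\psi'(u)+vu\,\psi(u)|=\big|\mathbb E[Xh(X)-vh'(X)]\big|\le\frac{u^2}4\,\mathbb E\big[(X-X')(X|X|-X'|X'|)\big]=\frac{r^3u^2}2 .\tag{3}$$

On $x\ge0$, the function $x^2/2-x^3/4.2$ is largest at $x=1.4$, where it is less than $\frac13<\log\frac{10}7$. Hence
$$\Big|\frac d{du}\,e^{vu^2/2}\psi(u)\Big|\le\tfrac12r^3u^2e^{r^2u^2/2}\le\tfrac57r^3u^2e^{r^3u^3/4.2}=\frac d{du}\,e^{r^3u^3/4.2},$$
so $|e^{vu^2/2}\psi(u)-1|\le e^{r^3u^3/4.2}-1$. Multiplying over the summands and using $|\prod(1+d_j)-1|\le\prod(1+|d_j|)-1$, we get
$$\big|\mathbb Ee^{\mathrm iuW}-e^{-u^2/2}\big|\le e^{-u^2/2}\big(e^{\eta u^3/2}-1\big).$$

By Fourier inversion [Fel71, §XVI.3], two distribution functions with integrable characteristic functions $\chi_1,\chi_2$ differ by at most $\frac1\pi\int_0^\infty|\chi_1-\chi_2|\,\frac{du}u$. With $y=\eta u$, the difference in the lemma is thus at most
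$$\frac1\pi\int_0^{1/\eta}(1-y)\,e^{-u^2/2}\,\frac{e^{yu^2/2}-1}u\,du=\frac\eta\pi\sum_{m\ge1}\int_0^{1/\eta}(1-y)y^{m-1}\,\frac{u^{2m}e^{-u^2/2}}{2^m\,m!}\,du .$$
By the AM–GM inequality, $(2m-1)y^{m-1}\le1+y+\dots+y^{2m-2}$, so $(1-y)y^{m-1}\le\frac1{2m-1}$. Integration by parts then bounds the sum by
$$\sum_{m\ge1}\int_0^\infty\frac{u^{2m-2}e^{-u^2/2}}{2^m\,m!}\,du=\int_0^\infty\frac{1-e^{-u^2/2}}{u^2}\,du=\sqrt{\pi/2}.\qquad∎$$

*Proof of Lemma 3.5.* Consider the $j$th pair, with all expectations under $P_j$. Let $k_j=-\mathbb EL_j$ and $Y=L_j+k_j$. Put $\sigma_j^2=\mathbb EY^2$ and $\rho_j=\mathbb E|Y|^3$, so that $\rho_j\ge\sigma_j^3$. We claim that
$$\sigma_j^4\le k_j\big(2\sigma_j^2+\tfrac{13}8\rho_j\big).\tag{4}$$

If $k_j\ge\frac58\sigma_j$, then $\sigma_j^4\le\frac85k_j\rho_j$, and (4) holds. Otherwise $k_j\sigma_j^2\le\frac58\rho_j$. In this case we use $e^x-1-x\ge x^2/(2+|x|)$, which is clear for $x\ge0$ and is equivalent to $\tanh(|x|/2)\le|x|/2$ for $x<0$. Since $\mathbb Ee^{L_j}=1$, it gives $\mathbb E[L_j^2/(2+|L_j|)]\le k_j$. By the Cauchy–Schwarz inequality and $|L_j|\le|Y|+k_j$,
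$$\sigma_j^4=(\mathbb E\,L_jY)^2\le\mathbb E\Big[\frac{L_j^2}{2+|L_j|}\Big]\;\mathbb E\big[Y^2(2+|L_j|)\big]\le k_j\big(2\sigma_j^2+\rho_j+k_j\sigma_j^2\big).$$
This proves (4). Take square roots in (4), sum over $j$, and apply the Cauchy–Schwarz inequality once more. ∎

*Proof of (2).* For $x\ge\pi$, integration by parts gives
$$\pi\,\mathbb P(V>x)=\frac1x+\frac{1+\sin x}{x^2}-2\int_x^\infty\frac{1+\sin v}{v^3}\,dv .$$
In this range $(1+\sin x)/x\le1/\pi$, so $x\,\mathbb P(V>x)\le1/\pi+1/\pi^2<0.42$.

For $0\le x\le\pi$, the bound $1-\cos v\ge v^2/2-v^4/24$ gives
$$72\pi\,x\,\mathbb P(V>x)\le x^4-36x^2+36\pi x .$$
This quartic is concave on $[0,\sqrt6]$. At $x=2$ its value is below $98.2$ and its slope lies in $(0,1.1)$, so it is below $99$ on that interval. It is convex on $[\sqrt6,\pi]$ and equals $\pi^4<99$ at $\pi$. Since $99/(72\pi)<0.44$, the first bound follows.

The function $x\Phi(-x)$ has second derivative $(x^2-2)\Phi'(x)$, so it is concave on $[0,\sqrt2]$. From $\Phi(-\frac34)=0.2266\ldots$ and $\Phi'(\frac34)=0.3011\ldots$, its value at $\frac34$ is below $0.1701$ and its slope there lies in $(0,0.001)$. Hence it is below $0.171$ on $[0,\sqrt2]$. Beyond $\sqrt2$ it is convex and tends to $0$, so it decreases. ∎
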